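# Admissible Sets for Causal Decomposition: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Sun, Zheng and Weinstein (2023) asserts that an admissible set for a mediator, lying between two explicit sets, is identifiable. Its proof rests on the Markov equivalence theory of maximal ancestral graphs. We give an argument that uses only d-separation. It proves the whole statement when the graph is known, and it identifies the set from data when the context variables satisfy the MAG-Equi condition. The remaining claim is that data identify the set even when this condition fails. That claim cannot be proved, because it is false: two models on five binary variables satisfy every stated assumption and have the same distribution, yet they require different sets and have different adjusted effects. We recover the full conclusion under a corrected heterogeneity assumption.

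## 1 Introduction

Causal decomposition measures how much of a health disparity would disappear if a mediator were distributed equally across groups. Computing this amount requires covariates that deconfound the mediator and the outcome. Sun, Zheng and Weinstein (2023), henceforth SZW, propose to learn such a set, and their main theorem (their Theorem 5.2) states that this is possible. Their argument passes through six types of maximal ancestral graphs (MAGs), discriminating paths and the FCI algorithm. We ask: *how much of this is needed, and how much of the conclusion follows from the assumptions?*

**Our Contributions.** We reduce the problem to questions about ancestors, with three results.

- Admissibility follows from a two-colouring of the graph. Under the MAG-Equi condition, one or two independence tests decide whether to keep a candidate covariate. Neither step needs a heterogeneity assumption.
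- Read as a claim about learning from data, which is how SZW use it, **the theorem is false under its stated assumptions**. We therefore do not prove that version, and give a counterexample instead.
- With a corrected heterogeneity assumption, the entire conclusion holds from data, by one further short lemma.

**Organization.** Sec. 2 reviews earlier work. Secs. 3 and 4 give the background and the claim of SZW. Sec. 5 states the positive results and Sec. 6 the counterexample. Sec. 7 concludes. All proofs are in Appendix A.

## 2 Related Work

The only earlier proof we know of is that of SZW. It invokes the characterization of Markov equivalent MAGs (Spirtes and Richardson, 1996) and the completeness of FCI (Zhang, 2008).

Each of our steps has a close predecessor. Adjustment for known causes is treated by VanderWeele and Shpitser (2011) and by Guo, Lundborg and Zhao (2022, Proposition 2). Our first test is a form of the local causal discovery rule of Cooper (1997), and our second adapts the auxiliary-variable idea of Entner, Hoyer and Spirtes (2013). Orientation by independently changing mechanisms is developed by Huang et al. (2020); see also Guo et al. (2023). The counterexample applies the observation of Tian and Pearl (2001) that a change in one mechanism can leave other edges unoriented. The resulting ambiguity between a confounder and a mediator is familiar; Ghassami (2026) gives a recent instance.

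**In contrast** to SZW, we use MAGs only to state the result. No equivalence theory, discovery algorithm or lemma of theirs enters the positive proofs.

## 3 Preliminary

**Structural Causal Model (SCM).** Let $G$ be the finite directed acyclic graph of an SCM. The sets $\mathrm{An}(V)$ and $\mathrm{De}(V)$ of ancestors and descendants include $V$. Deleting the edges out of $V$ gives $G_{\underline V}$. We write $\perp$ for independence.

**Open Walks.** A walk may repeat vertices and edges. It is *open given* $\mathbf Z$ if, at each interior position, the vertex is a collider exactly when it belongs to $\mathbf Z$. Two vertices outside $\mathbf Z$ are d-separated by $\mathbf Z$ iff no open walk joins them. This is the standard walk form of d-separation (Shachter, 1998).

**Maximal Ancestral Graph.** In $\mathrm{MAG}(\mathbf S)$, two members of $\mathbf S$ are adjacent iff no subset of the other members d-separates them. The edge is $V\to W$ if $V\in\mathrm{An}(W)$, and $V\leftrightarrow W$ if neither is an ancestor of the other. We write $V\circ\!\!-\!\!\circ W$ for an edge of any kind.

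**Heterogeneity.** For an exposure $R$ with finitely many values, put $P^r=P(\cdot\mid R=r)$. A family $\{P^r(V\mid\mathbf X)\}_r$ defines a random element $P^R(V\mid\mathbf X)$, which is a function of $R$. Dependence between families means dependence between these random elements. Wherever conditional distributions appear we take them to be well defined, as they are under a positive density.

## 4 Adjusted Effect and Admissible Sets

**Problem Setup.** We observe an exposure $R\in\{0,1\}$, covariates $\mathbf O$ and an outcome $Y$. Other vertices of $G$ may be hidden. The outcome has no children. A known set $\mathcal C\subseteq\mathbf O\cup\{R\}$ of *context variables* contains $R$, and its members have no parents. Fix a *mediator* $M\in\mathbf O$, that is, a vertex on a directed path from $R$ to $Y$. Its adjusted effect is

$$\delta_M=\int \mathbb E[Y\mid do(m),R=0]\,dP^1(m)-\mathbb E[Y\mid R=0].$$

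A set $\mathbf B\subseteq\mathbf O\setminus\mathrm{De}(M)$ is *admissible* if $\mathbf B\cup\{R\}$ d-separates $M$ from $Y$ in $G_{\underline M}$.

Let $\mathbf B^{\rm all}_M$ consist of those $O\in\mathbf O\setminus\{M\}$ for which $\mathrm{MAG}(O,M,Y)$ is a triangle. These triangles are the types (a)–(f) of SZW. Their lower set $\underline{\mathbf B}_M$ collects the type $M\leftarrow O\to Y$. Their upper set $\overline{\mathbf B}_M$ adds $M\leftrightarrow O\to Y$ and $M\leftarrow O\leftrightarrow Y$. The last type never occurs, since $\mathrm{An}(M)\subseteq\mathrm{An}(Y)$. Reading off the edges gives

$$\underline{\mathbf B}_M=\mathbf B^{\rm all}_M\cap\mathrm{An}(M),\qquad \overline{\mathbf B}_M=\big(\mathbf B^{\rm all}_M\cap\mathrm{An}(Y)\big)\setminus\mathrm{De}(M).\tag{1}$$

**The Claim of SZW.** Under Assumptions 5.1–5.3 below, some admissible $\mathbf B_M$ with $\underline{\mathbf B}_M\subseteq\mathbf B_M\subseteq\overline{\mathbf B}_M$ is identifiable. It equals $\overline{\mathbf B}_M$ if the MAG-Equi condition holds for every covariate, and $\underline{\mathbf B}_M$ if it holds for none.

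We call a set *identifiable from the graph* if it is a function of $G$ and $\mathcal C$. We call it *identifiable from data* if it is a function of $P(R,\mathbf O,Y)$ and $\mathcal C$, the same function for all models satisfying the assumptions.

## 5 Identifiability

We keep the first two assumptions of SZW. A *confounder* is a vertex $T\notin\{M,Y\}$ with directed paths to $M$ and to $Y$ that meet only at $T$.

**Assumption 5.1.** The data come from an SCM in which every confounder is observed.

**Assumption 5.2.** The exogenous variables are independent, and conditional independence coincides with d-separation in $G$.

*Remark.* SZW do not define "confounder" formally. Any broader definition strengthens Assumption 5.1 and is therefore covered. It would not suffice to exclude only hidden common parents. If $R\to M\to Y$ and $M\leftarrow L\to O\to Y$ with $L$ hidden, then $\underline{\mathbf B}_M=\emptyset$ is not admissible.

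**Theorem 5.1.** *Under Assumption 5.1, every $\mathbf B$ with $\underline{\mathbf B}_M\subseteq\mathbf B\subseteq\overline{\mathbf B}_M$ is admissible.*

It remains to find one such set. The following condition is that of SZW.

**Definition 5.1.** The *MAG-Equi* condition holds for $O\in\mathbf O\setminus\{M\}$ if one of the following does.

- *Unshielded:* for some $C\in\mathcal C$, $\mathrm{MAG}(C,O,M)$ is the two-edge graph $C\to O\circ\!\!-\!\!\circ M$.
- *Discriminate:* for some $C_1,C_2\in\mathcal C$, $\mathrm{MAG}(C_1,O,M)$ is the two-edge graph $C_1\to M\circ\!\!-\!\!\circ O$, and $C_2$ is adjacent to $M$ but not to $Y$ in $\mathrm{MAG}(C_2,O,M,Y)$.

**When the MAG-Equi condition holds.** Here ordinary independence tests suffice.

**Lemma 5.1.** *Suppose Assumption 5.2 holds and $O\in\mathbf B^{\rm all}_M$.*

**i)** *Under the unshielded condition, $O\in\underline{\mathbf B}_M$ iff $C\not\perp M$.*

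**ii)** *Under the discriminate condition, $O\in\overline{\mathbf B}_M$ iff $C_1\perp O$ and $C_2\not\perp Y\mid M$.*

**When the MAG-Equi condition fails.** By (1), it is enough to decide whether $O\in\mathrm{An}(M)$. For this case SZW assume the following.

**Assumption 5.3.** If $O_i\to O_j$ and $R$ is a parent of at least one of them, then $P^R(O_i\mid O_j,\mathbf X)$ and $P^R(O_j\mid\mathbf X)$ are dependent. Here $\mathbf X$ is a minimal deconfounding set, that is, a minimal set of non-descendants blocking the back-door paths between $O_i$ and $O_j$.

Sec. 6 shows that this is too weak. The proof of SZW's Lemma 5.2 also appeals to independent mechanisms, to the observability of deconfounding sets, and to dependence along arbitrary unblocked directed paths. We replace Assumption 5.3 with a precise version of these three premises.

**Assumption 5.3′.**

**i)** The mechanisms $P^R(V\mid\mathrm{Pa}(V)\setminus\{R\})$, $V\ne R$, are mutually independent.

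**ii)** No hidden member of $\mathrm{An}(M)$ has a child outside $\mathrm{An}(M)$.

**iii)** Let $O_i,O_j\in\mathbf O\cap\mathrm{An}(M)$ be distinct, and let $\mathbf X\subseteq\mathbf O$ be disjoint from some directed path from $O_i$ to $O_j$. Then $P^R(O_i\mid O_j,\mathbf X)$ and $P^R(O_j\mid\mathbf X)$ are dependent.

*Remark.* This is a real restriction. With two groups, i) lets at most one mechanism change, so the assumption is mainly useful with more groups. The proofs for this section apply to any finite number of groups.

**Lemma 5.2.** *Under Assumption 5.3′, a covariate $O\ne M$ is an ancestor of $M$ iff $P^R(O\mid\mathbf S)$ and $P^R(\mathbf S)$ are dependent for every $\mathbf S$ with $M\in\mathbf S\subseteq\mathbf O\setminus\{O\}$.*

Now define $\mathbf B_M$ by applying to each $O\in\mathbf B^{\rm all}_M$ the first row that fits.

| Case | Keep $O$ iff |
|---|---|
| 1. Unshielded condition | $C\not\perp M$ |
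| 2. Discriminate condition | $C_1\perp O$ and $C_2\not\perp Y\mid M$ |
| 3. Neither | $O\in\mathrm{An}(M)$ |

**Theorem 5.2 (Main Theorem).** *Suppose Assumptions 5.1 and 5.2 hold.*

**i)** *The set $\mathbf B_M$ is admissible, is identifiable from the graph, and satisfies $\underline{\mathbf B}_M\subseteq\mathbf B_M\subseteq\overline{\mathbf B}_M$. It equals $\overline{\mathbf B}_M$ if MAG-Equi holds for every $O\in\mathbf O\setminus\{M\}$, and $\underline{\mathbf B}_M$ if it holds for none.*

**ii)** *The set $\mathbf B_M$ is identifiable from data if MAG-Equi holds for every $O\in\mathbf B^{\rm all}_M$, or if Assumption 5.3′ holds.*

The back-door formula (Pearl, 2009) then gives

$$\delta_M=\iint\mathbb E[Y\mid m,\mathbf b_M,R=0]\,dP^0(\mathbf b_M)\,dP^1(m)-\mathbb E[Y\mid R=0].$$

## 6 Counterexample

Assumption 5.3 says nothing about an edge that touches no child of $R$, and such an edge can decide what must be adjusted for.

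**Data Generation.** Take binary variables $R,A,W,M,Y$, all observed, with $\mathcal C=\{R\}$. Let $G_1$ and $G_2$ share the edges

$$R\to A,\qquad A\to W,\qquad A\to M,\qquad W\to Y,\qquad M\to Y.$$

Add $W\to M$ to $G_1$, and add $M\to W$ to $G_2$.

**Theorem 6.1.** *For almost every choice of conditional probability tables on $G_1$, the resulting distribution is generated both by an SCM on $G_1$ and by an SCM on $G_2$, and:*

**i)** *both satisfy Assumptions 5.1–5.3, as well as parts i) and ii) of Assumption 5.3′;*

**ii)** *the only set between $\underline{\mathbf B}_M$ and $\overline{\mathbf B}_M$ is $\{A,W\}$ in $G_1$, and is $\{A\}$ in $G_2$;*

**iii)** *the two values of $\delta_M$ differ.*

So under Assumptions 5.1–5.3, data identify neither an intermediate set nor the adjusted effect. This remains so if one also assumes independent mechanisms and no hidden variables.

## 7 Conclusion

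Elementary arguments about walks prove the graphical content of SZW's theorem and its use of context variables. Its use of heterogeneity needs an additional hypothesis, and Assumption 5.3′ suffices. We do not claim that this hypothesis is the weakest possible.

## Appendix A. Theoretical Analysis

We use two facts about open walks.

**(F1)** If $\mathbf Z$ and both endpoints lie in $\mathrm{An}(Y)$, a walk open given $\mathbf Z$ stays in $\mathrm{An}(Y)$. Indeed, following the arrows along the walk from any position leads to an endpoint or to a collider.

**(F2)** A walk open given $\emptyset$ has no collider, so it consists of two directed paths, possibly trivial, from a common source. Hence, under Assumption 5.2, a context variable $C$ is an ancestor of $V\neq C$ iff $C\not\perp V$.

**Proof of Theorem 5.1.** Put $\mathbf Z=\mathbf B\cup\{R\}$. By (1), $\mathbf Z\subseteq\mathrm{An}(Y)\setminus\mathrm{De}(M)$.

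Every confounder $T$ lies in $\mathbf Z$. Indeed, $T$ is observed, and any two of $T,M,Y$ are joined by a directed path that misses the third. For the pair $M,Y$ this follows from acyclicity. So $T=R$ or $T\in\mathbf B^{\rm all}_M\cap\mathrm{An}(M)=\underline{\mathbf B}_M$.

For each vertex of $\mathrm{An}(Y)\setminus\{M,Y\}$, choose one child in $\mathrm{An}(Y)$. From any vertex of $\mathrm{An}(Y)$, the chosen edges trace a route that stops at $M$ or at $Y$. Colour the vertex by where its route stops. Each route then has a single colour.

Suppose a walk from $M$ to $Y$ in $G_{\underline M}$ is open given $\mathbf Z$. By (F1) all its vertices are coloured, so one of its edges $T\to T'$ joins different colours. Neither $M$ nor $Y$ has an outgoing edge in $G_{\underline M}$. Thus $T$ is an interior non-collider here, and $T\notin\mathbf Z$. But the routes from $T$ and $T'$ are disjoint, with one ending at $M$ and the other at $Y$. So $T$ is a confounder, a contradiction. ∎

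**Proof of Lemma 5.1.** Let $C\in\mathcal C$ and let $\mathrm{MAG}(C,V,V')$ be the two-edge graph $C\to V\circ\!\!-\!\!\circ V'$. We claim that

$$V\in\mathrm{An}(V')\iff C\not\perp V'.\tag{2}$$

If $V\in\mathrm{An}(V')$, then $C\in\mathrm{An}(V')$ and (F2) applies. Conversely, if $C\not\perp V'$, then (F2) gives a directed path from $C$ to $V'$. These two vertices are non-adjacent, so $\{V\}$ must separate them, and the path passes through $V$.

Part i) follows from (1) and (2) with $(V,V')=(O,M)$.

For ii), taking $(V,V')=(M,O)$ shows that $O\notin\mathrm{De}(M)$ iff $C_1\perp O$. By (1), it remains to prove, for $O\notin\mathrm{De}(M)$, that

$$O\in\mathrm{An}(Y)\iff C_2\not\perp Y\mid M.$$

Note that $C_2\in\mathrm{An}(M)$ by (F2).

*Suppose $O\notin\mathrm{An}(Y)$.* By hypothesis, some $\mathbf Z\subseteq\{O,M\}$ separates $C_2$ from $Y$. A walk between them that is open given $\mathbf Z\setminus\{O\}$ misses $O$ by (F1), so it would also be open given $\mathbf Z$. Hence $\mathbf Z\setminus\{O\}$ separates them. This set is nonempty because $C_2\in\mathrm{An}(Y)$, so it is $\{M\}$.

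*Suppose $O\in\mathrm{An}(Y)$.* We build a walk $M\leftarrow\cdots Y$ that is open given $\{M\}$.

- If $O\in\mathrm{An}(M)$, follow a directed path from $O$ to $M$ backwards. Continue along a walk from $O$ to $Y$ that is open given $\{M\}$, which exists because $O\in\mathbf B^{\rm all}_M$. At the junction, $O$ is a non-collider.
- If $O\notin\mathrm{An}(M)$, use $O\in\mathbf B^{\rm all}_M$ and (F2) to find a vertex with directed paths to $M$ and to $O$. Extend the second by a directed path from $O$ to $Y$. The extended path misses $M$, since $O$ is neither a descendant nor an ancestor of $M$. Follow the first path backwards and then the extended one.

Prefixing a directed path from $C_2$ to $M$ makes $M$ a collider at the junction. The resulting walk is open given $\{M\}$, so $C_2\not\perp Y\mid M$. ∎

**Proof of Lemma 5.2.** Let $O\in\mathrm{An}(M)$ and $M\in\mathbf S\subseteq\mathbf O\setminus\{O\}$. Let $V$ be the first vertex of $\mathbf S$ on a directed path from $O$ to $M$. By part iii) of the assumption, $P^R(O\mid\mathbf S)$ and $P^R(V\mid\mathbf S\setminus\{V\})$ are dependent. The latter is a function of $P^R(\mathbf S)$, so $P^R(O\mid\mathbf S)$ and $P^R(\mathbf S)$ are dependent.

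Now let $O\notin\mathrm{An}(M)$, and take $\mathbf S=\mathbf O\cap\mathrm{An}(M)$. The mechanisms inside $\mathrm{An}(M)$ determine $P^r(\mathbf S)$. The product of the other mechanisms is the conditional law of the remaining variables given $\mathrm{An}(M)$. By ii), it involves $\mathrm{An}(M)$ only through $\mathbf S$ and $r$, so it determines $P^r(O\mid\mathbf S)$. By i), $P^R(O\mid\mathbf S)$ and $P^R(\mathbf S)$ are independent. ∎

**Proof of Theorem 5.2.** **i)** By Lemma 5.1 and (1), rows 1 and 3 keep $O$ iff $O\in\underline{\mathbf B}_M$, and row 2 keeps it iff $O\in\overline{\mathbf B}_M$. So $\mathbf B_M$ depends only on $G$ and $\mathcal C$, lies between the two sets, and is admissible by Theorem 5.1. If MAG-Equi never holds, only row 3 is used, and $\mathbf B_M=\underline{\mathbf B}_M$.

Suppose MAG-Equi holds throughout $\mathbf O\setminus\{M\}$. A context variable $C\ne R$ belongs to this set and, having no parents, cannot satisfy the unshielded condition. It therefore satisfies the discriminate condition, which makes it adjacent to $M$, so $C\not\perp M$. Also $R\not\perp M$, since $M$ is a mediator. Thus row 1 discards nothing and row 3 is not used, which gives $\mathbf B_M=\overline{\mathbf B}_M$.

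**ii)** By Assumption 5.2, the distribution determines all MAG adjacencies among observed variables. By (F2), every MAG edge at a context variable points away from it. So the distribution and $\mathcal C$ determine $\mathbf B^{\rm all}_M$, the row that applies to each member, and the tests in rows 1 and 2. Row 3 is either unused or decided by Lemma 5.2. ∎

**Proof of Theorem 6.1.** We use two published facts.

- For a fixed graph and finite state spaces, Lebesgue-almost every choice of tables gives a faithful distribution (Meek, 1995, Theorem 7).
- Directed acyclic graphs with the same adjacencies and the same unshielded colliders have the same d-separations (Verma and Pearl, 1990).

Take a positive distribution $P$ that factorizes along $G_1$ and is faithful to it. The two graphs have the same adjacencies and no unshielded colliders, so $P$ also factorizes along $G_2$ and is faithful to it. On either graph, $P$ is generated by the equations $V=\mathbf 1\{U_V\le P(V=1\mid\mathrm{Pa}(V))\}$ with independent uniform $U_V$.

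**i)** Assumption 5.2 has just been checked. Nothing is hidden, which gives Assumption 5.1 and part ii) of 5.3′. Only the mechanism of $A$ varies with $r$, which gives part i) of 5.3′.

In both graphs, Assumption 5.3 concerns only the edges $A\to V$ with $V\in\{W,M\}$, for which $\mathbf X=\emptyset$. By faithfulness, $R\not\perp V$ and $R\not\perp A\mid V$. So $P^R(V)$ and $P^R(A\mid V)$ each take different values at $R=0$ and $R=1$. Each therefore determines $R$, and they are dependent.

**ii)** In both graphs $A$ is a confounder, through $A\to M$ and $A\to W\to Y$. In $G_1$, so is $W$. As shown in the proof of Theorem 5.1, these confounders lie in $\underline{\mathbf B}_M$. In $G_2$ we have $W\in\mathrm{De}(M)$, so $W\notin\overline{\mathbf B}_M$.

**iii)** Under $do(m)$, the variable $W$ is drawn from $P(w\mid a)$ in $G_1$ and from $P(w\mid a,m)$ in $G_2$. Hence

$$\delta_M^{G_2}-\delta_M^{G_1}=\sum_{m,a,w}P^1(m)\,P^0(a)\,\big[P(w\mid a,m)-P(w\mid a)\big]\,\mathbb E[Y\mid m,w].$$

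This is a rational function of the tables on $G_1$. It equals $1/16$ when $P(W=1\mid a)=\tfrac12$, $P(M=w\mid a,w)=\tfrac34$ and $\mathbb E[Y\mid m,w]=\tfrac14+\tfrac12mw$. So it is not identically zero, and it vanishes only on a null set. ∎
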